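\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\renewcommand{\P}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Card}{\mathsf{Card}}
\newcommand{\bs}{\boldsymbol}

\begin{document}

\title{An Elementary Proof of the Gumbel Limit in High Dimensional Tests for Functional Brain Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Connectivity between two brain regions can be tested with the largest sample correlation between their components. Xie and Kang (2016) showed that this statistic has a Gumbel null limit, allowing dependence within regions and either sub-Gaussian or polynomial tails. We give a short, self-contained proof. A single Lindeberg replacement compares the sample covariances directly with independent normal variables, and an exponential moment of two coordinates controls the dependence. No normal approximation theorem, moderate deviation theorem, Poisson approximation or inclusion--exclusion is used. Both tail conditions are covered, and in the sub-Gaussian case the logarithm of the dimension may be $o(n^{1/3})$ in place of $o(n^{1/5})$. We also make explicit an assumption on the null that the original proof uses, and show that it cannot be dropped.
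\end{abstract}

\section{Introduction}

A functional brain network records which anatomic regions have correlated activity. Xie and Kang (2016) represent each region by many components, and connect two regions when some sample correlation between their components is large. Their main result, Theorem~1, is that the normalized maximum of these correlations has a Gumbel limit under the null. It supplies the critical values of their tests, and it is the subject of this article.

Limits of this kind are usually proved in one of three ways. The first is inclusion--exclusion, which Xie and Kang adapt from Cai, Liu and Xia (2013). It requires joint exceedance probabilities of every fixed order. These are obtained from the normal approximation of Zaitsev (1987) and a classification of index tuples by their correlation graphs, while the moderate deviation theorem of Jing, Shao and Wang (2003) disposes of exceptional indices. The second is Chen--Stein Poisson approximation combined with moderate deviations, which suits independent or finitely dependent components; see Jiang (2004), Cai and Jiang (2011) and Shao and Zhou (2014).

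The third way is the shortest on the page. One passes to a normal vector with the same covariance by a high dimensional central limit theorem (Chernozhukov, Chetverikov and Kato, 2013), and then studies the normal maximum, for instance by the comparison method of Berman (1964). Jiang and Pham (2023) use such a reduction for sample correlations. Here the difficulty moves into the central limit theorem. Its sharp form, which allows a log-dimension of order $o(n^{1/3})$, was established only recently, by long arguments (Chernozhukov, Chetverikov, Kato and Koike, 2026; He and Cheng, 2026).

We go from the data to \emph{independent} normal variables in one step, by the replacement method of Lindeberg (1922). The test function is $e^{-W}$, where $W$ is a sum of exponentials of the coordinates. It has two useful properties. The absolute values of its derivatives of each order have a bounded sum, so the Taylor remainder needs no anti-concentration estimate. Its mixed second derivatives are bounded by exponentials of two coordinates, so the covariance mismatch needs only a moment generating function. The one outside result that we quote is Bernstein's inequality, for the sample means and variances.

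Several ingredients are borrowed. Smoothing a maximum by a sum of exponentials in an invariance argument goes back to Chatterjee (2005), and the stability of the derivatives under bounded shifts was exploited by Chernozhukov et al.\ (2013). The logistic smoother $(1+W)^{-1}$ in the two 2026 papers is a mixture of the functions $e^{-\lambda W}$. Our sum over pairs of coordinates is modelled on Berman's. The stable limit of a sum of exponentials of independent normal variables is known from the random energy model (Bovier, Kurkova and L\"owe, 2002; Ben Arous, Bogachev and Molchanov, 2005). Reading off a tail probability from independent replicas appears in He and Cheng (2026, Section~1.4), who credit Chernozhukov and Chetverikov. The passage to products and the deletion of exceptional indices follow Xie and Kang. What we add is the direct comparison in Lemma~\ref{lm:compare}, and the observation that it suffices for the whole theorem.

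Section~\ref{sec:model} sets up the model and Section~\ref{sec:test} recalls the test. Section~\ref{sec:theory} gives the conditions and results, and Section~\ref{sec:disc} comments on the argument. All proofs are in the appendices.

\section{Model and Hypotheses}\label{sec:model}

Fix two regions $s$ and $t$. At scan $k$, region $v\in\{s,t\}$ yields a vector $\bs X_{k,v}=(X_{k,v,1},\ldots,X_{k,v,q_v})$. The pairs $(\bs X_{k,s},\bs X_{k,t})$, $1\le k\le n$, are independent and identically distributed. Correlations do not depend on location or scale, so we take every component to have mean zero and variance one. Write $\rho_{vv',ij}=\E X_{1,v,i}X_{1,v',j}$. The null hypothesis is
\[
\mathrm H_{0,st}:\quad \rho_{st,ij}=0\quad\text{for all } i,j.
\]
Xie and Kang state the null in this form, but their proof treats the two regions as independent under it. Condition (C1.0) below records the two consequences of independence that we need.

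\section{Testing Procedure}\label{sec:test}

Let $\bar X_{v,i}$ be the sample means, and put
\[
\hat\sigma_{vv',ij}=\frac1n\sum_{k=1}^nX_{k,v,i}X_{k,v',j}-\bar X_{v,i}\bar X_{v',j},
\qquad
\hat\rho_{st,ij}=\frac{\hat\sigma_{st,ij}}{(\hat\sigma_{ss,ii}\hat\sigma_{tt,jj})^{1/2}},
\]
with $0/0=0$. Test~I of Xie and Kang compares
\[
T^{(1)}_{st}=n\max_{i,j}\hat\rho_{st,ij}^2-2\log(q_sq_t)+\log\log(q_sq_t)
\]
with the $1-\alpha$ quantile $q_\alpha$ of
\[
F(x)=\exp\{-\pi^{-1/2}e^{-x/2}\}.
\]
Their displayed definition of $F$ has $\pi^{1/2}$. This is a misprint, since their quantile and their proof both use $\pi^{-1/2}$.

\section{Theory}\label{sec:theory}

Dimensions and distributions may depend on $n$, and limits are taken as $n\to\infty$. The constants in the conditions do not depend on $n$. Neither does $C$, whose value may change between lines. We write $I(\cdot)$ for an indicator and $|\cdot|_\infty$ for the maximum norm. As in Xie and Kang, $q_s\asymp q_t$ and $q_0=\max(q_s,q_t)\to\infty$.

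\subsection{Asymptotic Properties for Test I}

For constants $\alpha_0>0$ and $0\le\rho_0<1$, let
\begin{align*}
N_{v,i}&=\Card\{j\ne i:\ |\rho_{vv,ij}|\ge(\log q_0)^{-1-\alpha_0}\},\\
\mathcal D_v&=\{i:\ |\rho_{vv,ij}|>\rho_0\text{ for some }j\ne i\}.
\end{align*}
The next three conditions refer to both $v=s$ and $v=t$.

\medskip\noindent\textbf{(C1.1)} For some such $\alpha_0$ and $\rho_0$, and some index set $\mathcal M_v$, we have $\Card(\mathcal M_v\cup\mathcal D_v)=o(q_v)$ and $\max_{i\notin\mathcal M_v}N_{v,i}=o(q_v^\gamma)$ for every $\gamma>0$.

\medskip\noindent\textbf{(C1.2)} We have $\log q_v=o(n^{1/3})$, and $\max_i\E\exp(\eta X_{1,v,i}^2)\le K$ for some $\eta,K>0$.

\medskip\noindent\textbf{(C1.2*)} For some $\gamma_1,c_1,\epsilon,K>0$, we have $q_0\le c_1n^{\gamma_1+1/2}$ and $\max_i\E|X_{1,v,i}|^m\le K$, where $m=4\gamma_1+4+\epsilon$.

\medskip
These are the conditions of Xie and Kang, except that their (C1.2) makes the stronger demand $\log q_v=o(n^{1/5})$.

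\medskip\noindent\textbf{(C1.0)} For all $i,i',j,j'$,
\[
\E(X_{1,s,i}X_{1,s,i'}X_{1,t,j}X_{1,t,j'})=\rho_{ss,ii'}\rho_{tt,jj'}.
\]
When (C1.2*) is the tail condition in force, also $\max_{i,j}\E|X_{1,s,i}X_{1,t,j}|^m=O(1)$.

\medskip
Condition (C1.0) is automatic for independent regions. Xie and Kang use both of its parts: the identity opens the proof of their Lemma~3, and the moment bound, which they justify by independence, enters the truncation in the proof of their Theorem~1.

\begin{theorem}\label{th:main}
Assume (C1.1), and either (C1.2) or (C1.2*). If the two regions are independent, or more generally if $\mathrm H_{0,st}$ and (C1.0) hold, then
\[
\P\{T^{(1)}_{st}\le x\}\to F(x)\qquad\text{for every }x\in\mathbb R.
\]
\end{theorem}

The same argument gives the asymptotic size bound of their Proposition~1, in which the correlations within regions are arbitrary.

\begin{proposition}\label{pr:size}
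Assume $\mathrm H_{0,st}$, (C1.0), and either (C1.2) or (C1.2*). Then, for $0<\alpha<1$,
\[
\limsup_n\P\{T^{(1)}_{st}\ge q_\alpha\}\le\log\{1/(1-\alpha)\}.
\]
\end{proposition}

If the null is read as zero correlation and nothing more, the limit theorem is false. Thus (C1.0) cannot simply be omitted, whatever the method of proof.

\begin{proposition}\label{pr:example}
Let $q_s=q_t=n$. There are uniformly bounded components that satisfy $\mathrm H_{0,st}$ and (C1.1), and for which $T^{(1)}_{st}\to\infty$ in probability.
\end{proposition}

\subsection{Asymptotic Properties for Maxima of Sums}\label{sec:sums}

Theorem~\ref{th:main} rests on a statement about general sums. Let $\bs Z_k=(Z_{k,1},\ldots,Z_{k,d})$, $1\le k\le n$, be independent and identically distributed, with mean zero, unit variances and correlations $r_{ab}$. Put
\[
\bs S=(S_1,\ldots,S_d)=n^{-1/2}\sum_{k=1}^n\bs Z_k,\qquad L=\log d,\qquad u=(2L-\log L)^{1/2}.
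\]
We impose one condition on the marginal laws and one on the correlations.

\medskip\noindent\textbf{(A1)} We have $d\to\infty$, $L^3=o(n)$, $\max_a\E|Z_{1,a}|^3=O(1)$, and
\[
nd\max_a\P\{|Z_{1,a}|>(n/L)^{1/2}\}\to0.
\]

\noindent\textbf{(A2)} $\displaystyle\Delta=L^2\sum_{a\ne b}|r_{ab}|\,d^{-2/(1+|r_{ab}|)}\to0$.

\medskip
For small correlations, $\Delta$ exceeds the sum in Berman's normal comparison by a factor of order $L$. This loss is harmless in Theorem~\ref{th:main}, where a typical $r_{ab}$ is a product of \emph{two} correlations of order $o(1/L)$.

\begin{theorem}\label{th:sums}
Under (A1) and (A2), $\P(\max_aS_a^2\le u^2+x)\to F(x)$ for every $x\in\mathbb R$.
\end{theorem}

The marginal tail estimate, which is normally an input to such a theorem, here follows from it.

\begin{corollary}\label{co:tail}
Under (A1) alone, $d\max_a\P(S_a^2>u^2+x)\to-\log F(x)$ for every $x\in\mathbb R$.
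\end{corollary}

\section{Discussion}\label{sec:disc}

Three features keep the proof short. 1) Dependence enters only through the second order term of a Taylor expansion, so we count pairs of coordinates and never longer tuples. 2) Exact asymptotics are computed only for one standard normal variable. For the data, upper bounds on exponential moments are enough. 3) The smoothing parameter stays fixed as $n\to\infty$, on the scale $1/u$ at which the maximum fluctuates. The total Taylor remainder is then $O(u^3/n^{1/2})$, which explains the range $\log q_0=o(n^{1/3})$. For the largest correlation among independent components, Shao and Zhou (2014) found a skewness correction of this same order.

We have not revisited the power and minimax results of Xie and Kang, or the estimation of the regression coefficients in their Test~II.

\appendix
\section{Proof of Main Theorems}

We use two lemmas, both proved in Appendix~\ref{app:lemmas}. In the setting of Section~\ref{sec:sums}, let $\bs G=(G_1,\ldots,G_d)$ have independent standard normal coordinates, and define
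\[
V_\beta(\bs z)=\sum_{a=1}^d\exp\{\beta u(|z_a|-u)\}.
\]

\begin{lemma}\label{lm:compare}
Under (A1) and (A2), for fixed $\beta\ge2$ and $\lambda>0$,
\[
\E e^{-\lambda V_\beta(\bs S)}-\E e^{-\lambda V_\beta(\bs G)}\to0.
\]
\end{lemma}

\begin{lemma}\label{lm:student}
Under (C1.2) or (C1.2*), with $L=\log(q_sq_t)$,
\[
\max_{v,i}|\bar X_{v,i}|=O_P\{(L/n)^{1/2}\},\qquad \max_{v,i}|\hat\sigma_{vv,ii}-1|=o_P(1/L).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:sums}]
The variable $u(|G_1|-u)$ has density
\[
\frac1d\Big(\frac{2L}{\pi u^2}\Big)^{1/2}e^{-z-z^2/(2u^2)},\qquad z>-u^2.
\]
Since $2L/u^2\to1$, dominated convergence gives
\[
d\,\E\big[1-\exp\{-\lambda e^{\beta u(|G_1|-u)}\}\big]\to
\pi^{-1/2}\int_{\mathbb R}(1-e^{-\lambda e^{\beta z}})e^{-z}\,dz
=\pi^{-1/2}\Gamma(1-1/\beta)\lambda^{1/\beta}.
\]
To evaluate the integral, integrate by parts and take $\lambda e^{\beta z}$ as the new variable. By the independence of the $G_a$ and Lemma~\ref{lm:compare}, the variables $V_\beta=V_\beta(\bs S)$ therefore satisfy
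\begin{equation}\label{eq:laplace}
\E e^{-\lambda V_\beta}\to\exp\{-\pi^{-1/2}\Gamma(1-1/\beta)\lambda^{1/\beta}\}\qquad(\beta\ge2,\ \lambda>0).
\end{equation}

Let $M=u(\max_a|S_a|-u)$, so that $e^{\beta M}\le V_\beta\le e^{(\beta-2)M}V_2$. Fix $y\in\mathbb R$ and $\delta>0$, and set $\lambda_\beta=e^{-2y-(\beta-2)\delta}$. If $M\le y-\delta$, then $e^{-\beta y}V_\beta\le\lambda_\beta V_2$. If $M>y+\delta$, then $e^{-\beta y}V_\beta\ge e^{\beta\delta}$. Hence
\[
I(M\le y-\delta)-(1-e^{-\lambda_\beta V_2})\ \le\ \exp(-e^{-\beta y}V_\beta)\ \le\ I(M\le y+\delta)+\exp(-e^{\beta\delta}).
\]
Take expectations and let $n\to\infty$. By \eqref{eq:laplace}, the expectation of the middle term tends to $\exp\{-\pi^{-1/2}\Gamma(1-1/\beta)e^{-y}\}$, and $\E e^{-\lambda_\beta V_2}\to\exp(-\lambda_\beta^{1/2})$. Now let $\beta\to\infty$, so that $\lambda_\beta\to0$. We obtain
\[
\limsup_n\P(M\le y-\delta)\le F(2y)\le\liminf_n\P(M\le y+\delta).
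\]
As $y$ and $\delta$ are arbitrary and $F$ is continuous, $2M$ converges in distribution to $F$. So does $\max_aS_a^2-u^2=2M+M^2/u^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:tail}]
Let $p_n=\max_a\P(S_a^2>u^2+x)$, attained at $a_n$. A vector of $d$ independent copies of $Z_{1,a_n}$ satisfies (A1) and has $\Delta=0$. Theorem~\ref{th:sums} gives $(1-p_n)^d\to F(x)\in(0,1)$, and so $dp_n\to-\log F(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $d=q_sq_t$, and for $a=(i,j)$ put $Z_{k,a}=X_{k,s,i}X_{k,t,j}$. By $\mathrm H_{0,st}$ and (C1.0), these variables have mean zero and unit variance, and
\[
r_{ab}=\rho_{ss,ii'}\rho_{tt,jj'}\qquad\text{for }a=(i,j),\ b=(i',j').
\]

We first check (A1). Either tail condition gives $L^3=o(n)$. Under (C1.2), the inequality $|xy|\le(x^2+y^2)/2$ and Cauchy--Schwarz give $\E e^{\eta|Z_{1,a}|}\le K$. Under (C1.2*), we have $\E|Z_{1,a}|^m\le C$ and $nd\le Cn^{2\gamma_1+2}$. In both cases the third moments are bounded, and
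\[
nd\max_a\P\{|Z_{1,a}|>(n/L)^{1/2}\}\le
\begin{cases}
Kn\exp\{L-\eta(n/L)^{1/2}\}&\text{under (C1.2)},\\
Cn^{-\epsilon/2}(\log n)^{m/2}&\text{under (C1.2*)}.
\end{cases}
\]
Both bounds tend to zero.

Next we remove the sample means and variances. Corollary~\ref{co:tail} and a union bound give $\max_a|S_a|=O_P(L^{1/2})$. In the identity
\[
n^{1/2}\hat\rho_{st,ij}=\frac{S_{(i,j)}-n^{1/2}\bar X_{s,i}\bar X_{t,j}}{(\hat\sigma_{ss,ii}\hat\sigma_{tt,jj})^{1/2}},
\]
Lemma~\ref{lm:student} shows that, uniformly in $i$ and $j$, the subtracted term is $O_P(L/n^{1/2})=o_P(L^{-1/2})$ and the denominator is $1+o_P(1/L)$. Thus $n^{1/2}\max_{i,j}|\hat\rho_{st,ij}|=\max_a|S_a|+o_P(L^{-1/2})$, and
\begin{equation}\label{eq:reduce}
T^{(1)}_{st}=\max_aS_a^2-u^2+o_P(1).
\end{equation}
So far (C1.1) has not been used.

Retain in region $v$ the indices outside $\mathcal M_v\cup\mathcal D_v$, and let $\mathcal A$ be the set of $a=(i,j)$ with both indices retained. Its size $d'$ satisfies $d'/d\to1$. By Corollary~\ref{co:tail},
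\[
\P\Big(\max_{a\notin\mathcal A}S_a^2>u^2+x\Big)\le(d-d')\,O(1/d)\to0.
\]
Replacing $d$ by $d'$ preserves (A1), changes $u^2$ by $o(1)$, and changes each term in (A2) by a uniformly bounded factor. By Theorem~\ref{th:sums} for the coordinates in $\mathcal A$, it remains to show that the terms of $\Delta$ with $a,b\in\mathcal A$ have sum $o(1)$.

Put $\delta_n=(\log q_0)^{-1-\alpha_0}$. Call two indices of one region \emph{close} if their absolute correlation is at least $\delta_n$; in particular, an index is close to itself. By (C1.1), each retained index is close to at most $N=d^{o(1)}$ indices. Sort the pairs of distinct elements $a=(i,j)$ and $b=(i',j')$ of $\mathcal A$ by how many of $(i,i')$ and $(j,j')$ are close:
\begin{center}
\begin{tabular}{lccl}
\toprule
Close & Bound on number & Bound on $|r_{ab}|$ & Bound on contribution to $\Delta$\\
\midrule
neither & $d^2$ & $\delta_n^2$ & $CL^2\delta_n^2=O(L^{-2\alpha_0})$\\
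exactly one & $2dNq_0$ & $\delta_n$ & $CL^2Nq_0/d=d^{-1/2+o(1)}$\\
both & $dN^2$ & $\rho_0$ & $d^{\,1-2/(1+\rho_0)+o(1)}$\\
\bottomrule
\end{tabular}
\end{center}
The first two rows use $q_0\asymp d^{1/2}$ and $d^{-2/(1+|r_{ab}|)}\le d^{-2+2\delta_n}\le Cd^{-2}$. The last row uses that $i\ne i'$ or $j\ne j'$, and that retained indices lie outside $\mathcal D_v$. All three contributions tend to zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:size}]
By \eqref{eq:reduce}, a union bound and Corollary~\ref{co:tail}, the upper limit is at most $-\log F(q_\alpha-\delta)$ for every $\delta>0$. Let $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:example}]
Let $X_{k,v,i}=\omega_ke_{k,v,i}$, where $\omega_k$ is uniform on $\{0,\sqrt2\}$, $e_{k,v,i}$ is uniform on $\{-1,1\}$, and all these variables are independent. The components are bounded, standardized and pairwise uncorrelated, so $\mathrm H_{0,st}$ and (C1.1) hold. Since $\E\omega_k^4=2$, the variables $Z_{k,(i,j)}=X_{k,s,i}X_{k,t,j}/\sqrt2$ are also bounded, standardized and pairwise uncorrelated. Theorem~\ref{th:sums} gives $\max_aS_a^2=u^2+O_P(1)$. The calculation leading to \eqref{eq:reduce}, with $\sqrt2S_a$ in place of $S_a$, now yields
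\[
T^{(1)}_{st}=2\max_aS_a^2-u^2+o_P(1)=u^2+O_P(1).\qedhere
\]
\end{proof}

\section{Proof of Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lm:compare}]
Constants may depend on $\beta$, $\lambda$ and the third moment bound, but not on any index. Define
\[
w(x)=2\lambda e^{-\beta u^2}\cosh(\beta x),\qquad W(\bs x)=\sum_aw(x_a),\qquad f=e^{-W}.
\]
For every $\bs z$ we have $0\le W(u\bs z)-\lambda V_\beta(\bs z)\le\lambda de^{-\beta u^2}$, and this bound tends to zero. It is therefore enough to compare $\E f(u\bs S)$ with $\E f(u\bs G)$.

\medskip\noindent\emph{Truncation.}
Write $\bs G=n^{-1/2}\sum_k\bs G_k$, with independent standard normal vectors $\bs G_k$ that are independent of the $\bs Z_k$. These also satisfy (A1), because $nde^{-n/(2L)}\to0$. Put $h=u/n^{1/2}$, so that $nh^2=u^2$ and $nh^3\to0$. Let
\[
\xi_{k,a}=hZ_{k,a}\,I\{|Z_{k,a}|\le(n/L)^{1/2}\},
\]
and define $\zeta_{k,a}$ from $\bs G_k$ in the same way. By (A1), $u\bs S=\sum_k\bs\xi_k$ and $u\bs G=\sum_k\bs\zeta_k$ with probability tending to one.

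For large $n$ we have $L\le u^2\le2L$. Hence $|\xi_{k,a}|\le2$ and $I\{|Z_{k,a}|>(n/L)^{1/2}\}\le h|Z_{k,a}|$. With H\"older's inequality this gives, for all $a,b,c$, equal or not,
\begin{equation}\label{eq:moments}
|\E\xi_{k,a}|+|\E\xi_{k,a}\xi_{k,b}-h^2r_{ab}|+\E|\xi_{k,a}\xi_{k,b}\xi_{k,c}|\le Ch^3.
\end{equation}
The same bounds hold for $\bs\zeta_k$, with $I(a=b)$ in place of $r_{ab}$.

\medskip\noindent\emph{Replacement.}
With subscripts denoting partial derivatives,
\begin{gather*}
f_a=-W_af,\qquad f_{ab}=(W_aW_b-W_{ab})f,\\
f_{abc}=(-W_aW_bW_c+W_{ab}W_c+W_{ac}W_b+W_{bc}W_a-W_{abc})f.
\end{gather*}
The mixed derivatives of $W$ vanish. Also $|w^{(j)}|\le\beta^jw$, and $e^{-2\beta}w(x)\le w(x+y)\le e^{2\beta}w(x)$ for $|y|\le2$. Bounding term by term, we get for $j=1,2,3$ and every $\bs x$,
\begin{equation}\label{eq:deriv}
\sum_{a_1,\ldots,a_j}\ \sup_{|\bs y|_\infty\le2}|f_{a_1\cdots a_j}(\bs x+\bs y)|
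\le C\{1+W(\bs x)\}^3\exp\{-e^{-2\beta}W(\bs x)\}\le C.
\end{equation}
Expand $f$ to second order at $\bs x$. By \eqref{eq:moments} and \eqref{eq:deriv}, uniformly in $\bs x$,
\[
\E f(\bs x+\bs\xi_k)-\E f(\bs x+\bs\zeta_k)=\frac{h^2}2\sum_{a\ne b}r_{ab}f_{ab}(\bs x)+O(h^3).
\]
Apply this at $\bs U_k=\sum_{l<k}\bs\xi_l+\sum_{l>k}\bs\zeta_l$, which is independent of $\bs\xi_k$ and $\bs\zeta_k$. The sum over $k$ telescopes, and so
\begin{equation}\label{eq:swap}
|\E f(u\bs S)-\E f(u\bs G)|\le\frac{u^2}2\sum_{a\ne b}|r_{ab}|\max_k\E|f_{ab}(\bs U_k)|+o(1).
\end{equation}

\medskip\noindent\emph{Mixed derivatives.}
Fix $a\ne b$ and let $\theta=1/(1+|r_{ab}|)$. For $z\ge0$ we have $ze^{-z}\le\min(z,1)\le z^{\theta/\beta}$. Since $w(x)\le2\lambda e^{\beta(|x|-u^2)}$, it follows that
\[
|f_{ab}(\bs x)|\le\beta^2\,w(x_a)e^{-w(x_a)}\,w(x_b)e^{-w(x_b)}
\le Ce^{-2\theta u^2}\sum_{\pm,\pm}e^{\theta(\pm x_a\pm x_b)},
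\]
where the sum runs over the four choices of signs. For $|z|\le4$ we have $e^z\le1+z+z^2/2+C|z|^3$. Hence, by \eqref{eq:moments},
\[
\E e^{\theta(\pm\xi_{l,a}\pm\xi_{l,b})}\le1+\theta^2h^2(1+|r_{ab}|)+Ch^3\le\exp(\theta h^2+Ch^3),
\]
and the same bound holds for $\bs\zeta_l$. Multiplying over the independent summands of $\bs U_k$ gives
\[
\E|f_{ab}(\bs U_k)|\le C\exp(-2\theta u^2+\theta u^2+Cnh^3)\le Ce^{-\theta u^2}\le CL\,d^{-2/(1+|r_{ab}|)}.
\]
Thus the right side of \eqref{eq:swap} is at most $C\Delta+o(1)$, which tends to zero by (A2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lm:student}]
We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem~2.10). If $\bar Y$ is the mean of $n$ independent copies of $Y$, where $|Y|\le B$ and $\E Y^2\le\sigma^2$, then
\[
\P\{|\bar Y-\E Y|>\sigma(2z/n)^{1/2}+Bz/n\}\le2e^{-z}\qquad(z>0).
\]

Take $\tau=n^{1/6}$ under (C1.2), and $\tau=n^{3/8}$ under (C1.2*). The probability that some $|X_{k,v,i}|$ exceeds $\tau$ is at most $2Knq_0\exp(-\eta n^{1/3})$ in the first case, and at most $2Knq_0\tau^{-m}=O(n^{-\gamma_1/2})$ in the second. It tends to zero in both.

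For a component $X$ and $j=1,2$, let $Y=X^jI(|X|\le\tau)$. As $\E X^4\le C$, we have $\E Y^2\le C$ and $|\E Y-\E X^j|\le C\tau^{j-4}$. Apply Bernstein's inequality with $z=2L$, and take a union bound over the $q_s+q_t$ components. With probability tending to one,
\[
\max_{v,i}\Big|\frac1n\sum_{k=1}^nX_{k,v,i}^j-\E X_{1,v,i}^j\Big|\le C\{(L/n)^{1/2}+\tau^jL/n+\tau^{j-4}\},\qquad j=1,2.
\]
In both cases $\tau\ge n^{1/6}$, $\tau^2L^2=o(n)$ and $L^3=o(n)$. The bound is therefore $O\{(L/n)^{1/2}\}$ for $j=1$, and $o(1/L)$ for $j=2$. Finally, $\hat\sigma_{vv,ii}=n^{-1}\sum_kX_{k,v,i}^2-\bar X_{v,i}^2$, and $\max_{v,i}\bar X_{v,i}^2=O_P(L/n)=o_P(1/L)$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ben Arous, G., Bogachev, L. V., and Molchanov, S. A. (2005), ``Limit theorems for sums of random exponentials,'' \emph{Probability Theory and Related Fields}, 132, 579--612.
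\item Berman, S. M. (1964), ``Limit theorems for the maximum term in stationary sequences,'' \emph{Annals of Mathematical Statistics}, 35, 502--516.
\item Boucheron, S., Lugosi, G., and Massart, P. (2013), \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press.
\item Bovier, A., Kurkova, I., and L\"owe, M. (2002), ``Fluctuations of the free energy in the REM and the $p$-spin SK models,'' \emph{Annals of Probability}, 30, 605--651.
\item Cai, T., and Jiang, T. (2011), ``Limiting laws of coherence of random matrices with applications to testing covariance structure and construction of compressed sensing matrices,'' \emph{Annals of Statistics}, 39, 1496--1525.
\item Cai, T., Liu, W., and Xia, Y. (2013), ``Two-sample covariance matrix testing and support recovery in high-dimensional and sparse settings,'' \emph{Journal of the American Statistical Association}, 108, 265--277.
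\item Chatterjee, S. (2005), ``A simple invariance theorem,'' arXiv:math/0508213.
\item Chernozhukov, V., Chetverikov, D., and Kato, K. (2013), ``Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors,'' \emph{Annals of Statistics}, 41, 2786--2819.
\item Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026), ``Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions,'' arXiv:2611.21474.
\item He, H., and Cheng, G. (2026), ``The optimal rate in the high-dimensional central limit theorem for rectangles,'' arXiv:2612.19649.
\item Jiang, T. (2004), ``The asymptotic distributions of the largest entries of sample correlation matrices,'' \emph{Annals of Applied Probability}, 14, 865--880.
\item Jiang, T., and Pham, T. (2023), ``Asymptotic distributions of largest Pearson correlation coefficients under dependent structures,'' arXiv:2304.13102.
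\item Jing, B.-Y., Shao, Q.-M., and Wang, Q. (2003), ``Self-normalized Cram\'er-type large deviations for independent random variables,'' \emph{Annals of Probability}, 31, 2167--2215.
\item Lindeberg, J. W. (1922), ``Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung,'' \emph{Mathematische Zeitschrift}, 15, 211--225.
\item Shao, Q.-M., and Zhou, W.-X. (2014), ``Necessary and sufficient conditions for the asymptotic distributions of coherence of ultra-high dimensional random matrices,'' \emph{Annals of Probability}, 42, 623--648.
\item Xie, J., and Kang, J. (2016), ``High dimensional tests for functional networks of brain anatomic regions,'' arXiv:1603.06138.
\item Zaitsev, A. Yu. (1987), ``On the Gaussian approximation of convolutions under multidimensional analogues of S. N. Bernstein's inequality conditions,'' \emph{Probability Theory and Related Fields}, 74, 535--566.
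\end{list}

\end{document}
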